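# Self-Tuned Regret Balancing Is Optimal for Bayesian Online Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit environment is drawn from a known prior, and a meta learner must divide $T$ rounds among $M$ black-box bandit algorithms. How much regret is unavoidable? Afshar, Zhang and Pacchiano give the upper bound $\widetilde{\mathcal O}(d^\star M\sqrt T+\sqrt{MT})$, where $d^\star$ is the regret coefficient of the best base learner in the *worst* environment. They conjecture that $M$ can be replaced by $\sqrt M$, and they ask for a lower bound. We give an algorithm with Bayesian regret at most $(3\bar d+4)\sqrt{MT}$, where $\bar d$ is the *root mean square* of the best coefficient under the prior. The bound has no logarithmic factors. The algorithm has no parameters and knows neither the horizon nor anything about the base learners. We also determine the optimal Bayesian regret, up to a universal constant, for every distribution of the best coefficient. The same algorithm attains it for all distributions and horizons simultaneously.

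## 1 Introduction

In a stochastic bandit, a learner repeatedly chooses an action and sees a noisy reward for that action only. Different bandit algorithms suit different environments, and the right one is rarely known in advance. Online model selection postpones the choice: a *meta learner* holds several *base learners* and decides in each round which of them acts [Agarwal et al., 2017; Pacchiano et al., 2020a].

Afshar et al. [2026] posed the Bayesian version of this problem, in which the environment comes from a known prior. Their algorithm, B-MS, uses a posterior sample to estimate the past regret of every base learner and follows the one with the smallest estimate. Suppose that in every environment some base learner has regret at most $d^\star\sqrt n$ after $n$ plays. Their main theorem bounds the Bayesian regret of B-MS by $\widetilde{\mathcal O}(d^\star M\sqrt T+\sqrt{MT})$. This is linear in $d^\star$ although B-MS is not told $d^\star$, whereas untuned frequentist methods pay a quadratic price.

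Their paper leaves two questions open: whether the factor $M$ can be lowered to $\sqrt M$, and what the Bayesian lower bound is. A third comes from the definition of $d^\star$. It is a maximum over the support of the prior, so one very unlikely environment can make the guarantee vacuous. A Bayesian guarantee should depend on an average, and it is not obvious which average is possible. We answer all three questions. Our contributions are the following.

- **A Self-Tuning Algorithm.** Posterior-Budgeted Balancing (PBB) gives each base learner an exploration budget proportional to a posterior-sample estimate of the meta learner's *own* regret. Like B-MS, it uses one posterior sample per round and treats the base learners as black boxes.

- **An Average-Case Oracle Guarantee.** PBB has Bayesian regret at most $(3\bar d+4)\sqrt{MT}$ for every $T$ (Theorem 5.4). This gives the conjectured $\sqrt M$ dependence, replaces the worst-case coefficient by its root mean square, and removes all logarithms.

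- **A Matching Lower Bound for Every Distribution.** If the best coefficient is stochastically dominated by a random variable $X$, the optimal Bayesian regret for $T\ge M\ge2$ is of order
$$\sqrt{MT}+\inf_{b>0}\Big\{Mb+T\,\mathbb E\min\{1,X^2/b\}\Big\},$$
and PBB attains it (Theorem 6.1). In particular, the root mean square cannot be replaced by the mean.

- **Separation from Earlier Methods.** B-MS can have regret $\Omega(d^\star M\sqrt T)$, so a new algorithm is needed (Proposition 7.1). A prior-free variant of PBB removes the term of order $M\sqrt T$ from the rate of data-driven regret balancing, in expectation (Theorem 7.2).

## 2 Preliminaries

**Bayesian Stochastic Bandits.** An environment $\nu$ assigns to each action $a\in\mathcal A$ a reward distribution with mean $\mu_\nu(a)$. Let $\mu^\star_\nu=\max_a\mu_\nu(a)$. The environment is drawn once from a prior $\mathcal P$. In round $t$ the learner plays $a_t$ and receives $r_t\sim\nu(a_t)$. We write
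$$\Delta_t=\mu_\nu^\star-\mu_\nu(a_t),\qquad \mathrm{BayesRegret}_T=\mathbb E\sum_{t=1}^T\Delta_t ,$$
where the expectation is over $\nu$, the rewards and all internal randomness. The posterior given $(a_s,r_s)_{s<t}$ is $\mathcal P_t$, and $x_+=\max\{x,0\}$.

**Standard Tools.** Our proofs use three known results.

1. *Hoeffding's lemma.* If $r\in[0,1]$ has mean $\mu$, then $\mathbb E e^{\theta(\mu-r)}\le e^{\theta^2/8}$ for all real $\theta$.
2. *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $c>0$ with probability at most $1/c$.
3. *The multi-armed bandit lower bound* [Auer et al., 2002a, Theorem 5.1 and its proof; see also Bubeck and Liu, 2013]. For $T\ge K\ge2$, there is a prior on $K$-armed Bernoulli bandits under which every algorithm has Bayesian regret at least $\sqrt{KT}/20$.

## 3 Problem Setup

We use the protocol of Afshar et al. [2026]. There are $M$ base learners, whose random seeds are independent of $\nu$. In round $t$:

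1. The meta learner chooses $i_t\in[M]$.
2. Base learner $i_t$ proposes an action $a_t$, which is played.
3. The pair $(a_t,r_t)$ is shown to the meta learner and to base learner $i_t$.

Let $\mathcal I_t^i=\{s<t:i_s=i\}$, and define
$$n_t^i=|\mathcal I_t^i|,\qquad u_t^i=\sum_{s\in\mathcal I_t^i}r_s,\qquad \mathrm{Regret}_t^i=\sum_{s\in\mathcal I_t^i}\Delta_s .$$

A base learner sees only its own data. We may therefore generate in advance a solo run of length $T$ for each learner, independently given $\nu$, and regard a selection of $i$ as revealing the next step of run $i$. If $R^i(n)$ is the regret of the first $n$ steps of that run, then $\mathrm{Regret}_t^i=R^i(n_t^i)$.

**Definition 3.1 (Regret Coefficients).** The realized coefficient of learner $i$, its coefficient in environment $\nu$, and the root-mean-square best coefficient are
$$D^i=\max_{1\le n\le T}\frac{R^i(n)}{\sqrt n},\qquad d^i(\nu)=\sqrt{\mathbb E[(D^i)^2\mid\nu]},\qquad \bar d=\sqrt{\mathbb E\Big[\min_{i\in[M]}d^i(\nu)^2\Big]} .$$
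An *oracle* is a measurable map $I=I(\nu)$ from environments to $[M]$.

In this notation, $d^\star$ is the least number such that every environment has a learner $i$ with $\mathbb P(D^i>d^\star\mid\nu)\le\delta$. Time is counted on the learner's own clock; Appendix A.2 discusses this convention. Since $D^i\le\sqrt T$,
$$\bar d^{\,2}\le (d^\star)^2+\delta T. \tag{1}$$
Afshar et al. take $\delta=(MT)^{-2}$, so the last term is negligible. There is no inequality in the other direction. An environment of prior mass $1/T$ in which all learners have linear regret forces $d^\star=\Omega(\sqrt T)$, but adds at most $1$ to $\bar d^{\,2}$.

> **Objective.** Using only the prior and black-box access to the base learners, achieve
> $$\mathrm{BayesRegret}_T=\mathcal O\big((1+\bar d)\sqrt{MT}\big)\quad\text{for all }T .$$

Frequentist methods come close to this objective only when they are tuned. For best coefficient $d\ge1$, regret balancing gives $\widetilde{\mathcal O}(dM\sqrt T+d^2\sqrt{MT})$, with candidate regret bounds [Pacchiano et al., 2020b] or without them [Dann et al., 2024]. Stochastic Corral [Pacchiano et al., 2020a] and the combiner of Cutkosky et al. [2020] give $\widetilde{\mathcal O}(M/\eta+(1+d^2)\eta T)$ for a parameter $\eta$. Marinov and Zimmert [2021] obtain this trade-off without logarithms, for base learners that have known regret bounds and are stable under importance weighting.

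Averaging the trade-off over the prior yields $\widetilde{\mathcal O}((1+\bar d)\sqrt{MT})$, *provided that $\eta$ is chosen using $\bar d$*. But $\bar d$ depends on how the base learners behave, so it cannot be computed from the prior alone. Our upper bound needs no such information and loses no logarithms.

## 4 Methodology & Algorithm

Given budgets $b_t^i\ge0$, define the index
$$U_t(i)=\frac{u_t^i+1+b_t^i}{n_t^i+1}. \tag{2}$$
Up to the added ones, maximizing (2) with a common budget is the regret balancing rule of Abbasi-Yadkori et al. [2020]. They require the budget to be a known upper bound on the regret of the best learner, and they pay $M$ times that bound. Bonuses of order $1/n$ also appear in Simchi-Levi et al. [2022].

Our first observation is that the budget may be much smaller than the regret of the best learner. Ignoring noise, a learner with regret $D\sqrt n$ and budget $b$ keeps its index above $\mu_\nu^\star-D^2/(4b)$. The total regret is then about $Mb+TD^2/(4b)$. This suggests $b\approx\bar d\sqrt{T/M}$, which we do not know.

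Our second observation is that, at this value, the total budget $Mb$ is a constant fraction of the regret. A Bayesian learner can estimate its own regret without bias. We therefore let the total budget be half of that estimate.

> **Algorithm 1. PBB: Posterior-Budgeted Balancing**
>
> **Require:** prior $\mathcal P$ and $M$ base learners. Set $B_1=0$.
>
> **For** $t=1,2,\dots$
> 1. Set $b_t^i=B_t/(2M)$ for all $i$, and select $i_t\in\arg\max_iU_t(i)$.
> 2. Play the action $a_t$ of learner $i_t$, observe $r_t$, and pass it to that learner.
> 3. Update the posterior and draw $\tilde\nu_t\sim\mathcal P_{t+1}$.
> 4. Set $\tilde\Delta_t=\mu^\star_{\tilde\nu_t}-\mu_{\tilde\nu_t}(a_t)$ and $B_{t+1}=B_t+\tilde\Delta_t$.

Estimating regret from posterior samples follows Afshar et al. [2026], and rests on the probability matching identity used by Russo and Van Roy [2014]. Setting a parameter from one's own accumulated loss is in the spirit of self-confident tuning [Auer et al., 2002b]. In PBB the posterior sets only the amount of exploration, and the learners are compared through their observed rewards.

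## 5 Analysis

We list the assumptions and three lemmas, and then prove the main theorem. The lemmas are proved in Appendix A.1.

### 5.1 Assumptions

The assumptions are those of Afshar et al. [2026].

1. **(Boundedness)** All rewards lie in $[0,1]$.
2. **(Well-Specified Prior)** The environment is drawn from the prior given to the meta learner.

### 5.2 Key Lemmas

Fix $T$. Let $W_t^i=\sum_{s\in\mathcal I_t^i}(\mu_\nu(a_s)-r_s)$ be the accumulated noise of learner $i$, so that
$$n_t^i\mu_\nu^\star-u_t^i=\mathrm{Regret}_t^i+W_t^i. \tag{3}$$
For $b\ge0$ and $z>0$, define
$$G^i(b)=\max_{t\le T}\frac{(\mathrm{Regret}_t^i-b)_+}{n_t^i+1},\qquad Z^i(z)=\max_{t\le T}\frac{(W_t^i-z)_+}{n_t^i+1}.$$
These are the largest per-play amounts by which regret and noise exceed the allowances $b$ and $z$. We have $R^i(n)\le n$ and $R^i(n)\le D^i\sqrt n\le b+(D^i)^2n/(4b)$. Hence, for $b>0$,
$$G^i(b)\le\min\Big\{1,\frac{(D^i)^2}{4b}\Big\}. \tag{4}$$

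**Lemma 5.1 (Balancing).** Suppose that $i_t$ maximizes (2) in every round, for arbitrary budgets. Let $t$ be the last round in $[T]$ in which learner $i$ is selected. On every sample path, for all $j\in[M]$, $b\ge0$ and $z>0$ with $b+z\le b_t^j$,
$$\mathrm{Regret}_{T+1}^i+W_{T+1}^i\le 1+b_t^i+n_{T+1}^i\big(G^j(b)+Z^j(z)\big).$$

*Proof.* Appendix A.1.

**Lemma 5.2 (Noise).** For every meta learner, $j\in[M]$ and $z>0$, we have $\mathbb E[W_{T+1}^j\mid\nu]=0$ and
$$\mathbb E[Z^j(z)\mid\nu]\le\frac1{8z},\qquad \mathbb E\Big[\max_iZ^i(z)\,\Big|\,\nu\Big]\le\frac{1+\ln M}{8z},\qquad \sum_{i=1}^M\mathbb E(-W_{T+1}^i)_+\le\frac{\sqrt{MT}}4 .$$

*Proof.* Appendix A.1.

**Lemma 5.3 (Calibration).** Under Algorithm 1, $\mathbb E B_{T+1}=\mathrm{BayesRegret}_T$. Moreover, for every $x>0$,
$$\mathbb E\sum_{t=1}^T\Delta_t\mathbf 1\{B_t<x\}\le x+1 .$$

*Proof.* Appendix A.1.

**Theorem 5.4 (Average-Case Oracle Guarantee).** For every $T\ge1$, every oracle $I$ and every $b\ge0$, Algorithm 1 satisfies
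$$\mathrm{BayesRegret}_T\le 4Mb+2T\,\mathbb E[G^I(b)]+4\sqrt{MT}. \tag{5}$$
In particular,
$$\boxed{\ \mathrm{BayesRegret}_T\le(3\bar d+4)\sqrt{MT}.\ } \tag{6}$$
The algorithm also competes with the best realized run in hindsight:
$$\mathrm{BayesRegret}_T\le\Big(3\sqrt{\mathbb E\min_i(D^i)^2}+4\sqrt{1+\ln M}\Big)\sqrt{MT}. \tag{7}$$

*Proof.* We treat two cases together. Either $I$ is an oracle and $\ell=1$, or $I$ is an arbitrary random index and $\ell=1+\ln M$. In both cases Lemma 5.2 gives $\mathbb EZ^I(z)\le\ell/(8z)$. If $T<16M$, the regret is at most $T\le4\sqrt{MT}$ and all claims hold. So assume $T\ge16M$.

Fix $z>0$ and put $x=2M(b+z)$. We split the rounds according to whether the budget has reached $b+z$:
$$\mathrm{BayesRegret}_T=\underbrace{\mathbb E\sum_{t=1}^T\Delta_t\mathbf 1\{B_t<x\}}_{\text{(I)}}+\underbrace{\mathbb E\sum_{t=1}^T\Delta_t\mathbf 1\{B_t\ge x\}}_{\text{(II)}} .$$
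By Lemma 5.3, $\text{(I)}\le x+1$.

For (II), let $S$ be the set of learners selected in some round $t\le T$ with $B_t\ge x$. The sequence $B_t$ is nondecreasing. So at the last selection of any $i\in S$, the common budget lies between $b+z$ and $B_{T+1}/(2M)$. Using $\Delta_t\ge0$, then Lemma 5.1 with $j=I$, and then $\sum_in_{T+1}^i=T$, we obtain
$$\sum_{t=1}^T\Delta_t\mathbf 1\{B_t\ge x\}\le\sum_{i\in S}\mathrm{Regret}_{T+1}^i\le M+\frac{B_{T+1}}2+T\big(G^I(b)+Z^I(z)\big)+\sum_{i=1}^M(-W_{T+1}^i)_+ .$$
Taking expectations and applying Lemmas 5.2 and 5.3,
$$\text{(II)}\le M+\frac12\mathrm{BayesRegret}_T+T\,\mathbb EG^I(b)+\frac{\ell T}{8z}+\frac{\sqrt{MT}}4 .$$

We add the two bounds and move the finite term $\frac12\mathrm{BayesRegret}_T$ to the left:
$$\mathrm{BayesRegret}_T\le4Mb+2T\,\mathbb EG^I(b)+\Big(4Mz+\frac{\ell T}{4z}\Big)+\frac{\sqrt{MT}}2+2(M+1).$$
With $z=\frac14\sqrt{\ell T/M}$, the bracket equals $2\sqrt{\ell MT}$. Also $2(M+1)\le4M\le\sqrt{MT}$. Therefore
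$$\mathrm{BayesRegret}_T\le4Mb+2T\,\mathbb EG^I(b)+4\sqrt{\ell MT},$$
which is (5) when $\ell=1$.

By (4), the first two terms are at most $4Mb+T\,\mathbb E(D^I)^2/(2b)$. The infimum of this over $b>0$ is $\sqrt{8MT\,\mathbb E(D^I)^2}$. Choosing $I\in\arg\min_id^i(\nu)$ gives (6), and choosing $I\in\arg\min_iD^i$ gives (7). ∎

### 5.3 Understanding the Theoretical Guarantee

The parameters $b$ and $z$ occur only in the analysis, which is why PBB needs no tuning. The bound depends on each quantity as follows.

- **Number of Base Learners $M$.** By (1) with $\delta=(MT)^{-2}$, the regret is at most $(3d^\star+4)\sqrt{MT}+3$. This is the rate conjectured by Afshar et al. [2026].

- **Regret Coefficient.** Environments are weighted by their probability. By (4) and (5), an event of probability $p$ contributes at most $2pT$ to the bound, however badly the learners perform on it.

- **Horizon $T$.** One algorithm satisfies the bound at all horizons. With $K$ learners that each repeat one arm of a $K$-armed bandit, $\bar d=0$ and the bound is $4\sqrt{KT}$. This is the order known for Thompson Sampling [Bubeck and Liu, 2013].

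- **Other Growth Rates.** Suppose that an oracle has $R^I(n)\le Cn^\alpha$ for all $n\le T$, with $\alpha\in(0,1]$ and $C$ random. Let $\kappa=(\mathbb EC^{1/\alpha})^\alpha$. The weighted AM–GM inequality gives $Cn^\alpha\le b+C^{1/\alpha}b^{1-1/\alpha}n$. Taking $b=\kappa(T/M)^\alpha$ in (5), the same algorithm has regret at most $6\kappa M^{1-\alpha}T^\alpha+4\sqrt{MT}$.

## 6 A Matching Lower Bound

A *problem* consists of an action set, a prior and $M$ base learners. Let $X\ge0$ be a random variable with law $F$. Let $\mathfrak C(F)$ be the class of problems that have an oracle $I$ with $\mathbb P(D^I>y)\le\mathbb P(X>y)$ for all $y$. Define
$$\Psi(F)=\inf_{b>0}\Big\{Mb+T\,\mathbb E\min\{1,X^2/b\}\Big\}.$$

**Theorem 6.1 (Optimality for Every Distribution).** Let $T\ge M\ge2$, and let $F$ be any law on $[0,\infty)$.

1. On every problem in $\mathfrak C(F)$, Algorithm 1 satisfies
$$\mathrm{BayesRegret}_T\le2\Psi(F)+4\sqrt{MT}.$$
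2. There is a problem in $\mathfrak C(F)$ on which every algorithm satisfies
$$\mathrm{BayesRegret}_T\ge\tfrac1{40}\big(\Psi(F)+\sqrt{MT}\big).$$
This holds even if the algorithm knows the prior, the horizon and the code of the base learners, and may play any action directly.

*Proof.* Appendix A.1.

The hard problem sets a safe action against a costly search, as in the Pareto lower bounds of Lattimore [2015] and Marinov and Zimmert [2021]. To match an arbitrary $F$, we mix such problems over all scales of difficulty. Environments where the search is fruitless receive a size-biased distribution over scales. This makes searching unprofitable at every scale at once, so the contributions of the scales add.

**Corollary 6.2.** Let $T\ge M\ge2$.

1. Over problems with $\bar d\le d$, the worst-case optimal Bayesian regret is $\Theta(\min\{T,(1+d)\sqrt{MT}\})$. The lower bound holds on a problem that also has $d^\star\le d$.
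2. Over problems having an oracle with $\mathbb ED^I\le1$, it is $\Theta(M^{1/3}T^{2/3})$.

*Proof.* Appendix A.1.

In part 2 the oracle has Bayesian regret at most $\sqrt T$, yet every algorithm can be forced to order $T^{2/3}$. So (6) becomes false if the root mean square is replaced by the mean.

## 7 Comparison with B-MS and Frequentist Methods

B-MS selects each learner once. Afterwards it selects a learner minimizing $\mathrm{Regret}_t^i$, evaluated in an environment sampled from the posterior. Its linear dependence on $M$ cannot be removed by a better analysis.

**Proposition 7.1.** For $T\ge M\ge2$ and $0<d\le\sqrt T$, there is a problem with $d^\star=\bar d=d$ on which B-MS has Bayesian regret at least $\min\{T/2,\ dM\sqrt T/4\}$.

*Proof.* Appendix A.1.

When no prior is available, the index (2) can be run with deterministic budgets.

**Theorem 7.2 (Prior-Free Variant).** Fix $\beta_1,\dots,\beta_M>0$ and maximize (2) with $b_t^i=\beta_i\sqrt t$. For every environment $\nu$ and every $T$,
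$$\mathbb E\Big[\sum_{t=1}^T\Delta_t\,\Big|\,\nu\Big]\le M+\sqrt T\Big(\sum_{i=1}^M\beta_i+\min_j\frac{d^j(\nu)^2+1/2}{\beta_j}\Big). \tag{8}$$
If $\beta_i=1/\sqrt M$ for all $i$, then also
$$\mathbb E\Big[\sum_{t=1}^T\Delta_t\,\Big|\,\nu\Big]\le M+\Big(\mathbb E\big[\min_j(D^j)^2\,\big|\,\nu\big]+\frac{3+\ln M}2\Big)\sqrt{MT}. \tag{9}$$

*Proof.* Appendix A.1.

Inequality (8) is the non-uniform trade-off of Cutkosky et al. [2020], here without logarithms, a known horizon, candidate bounds or copies of the learners. By running several copies of each learner, they can also use a coefficient defined through expected regret, which may be smaller than $d^j(\nu)$.

Inequality (9) concerns the smallest realized coefficient $D=\min_jD^j$. For $D\ge1$, Dann et al. [2024] prove $\widetilde{\mathcal O}(DM\sqrt T+D^2\sqrt{MT})$ with high probability. Our bound holds in expectation and has no term $DM\sqrt T$.

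## 8 Discussion and Future Work

Theorem 6.1 gives optimality over each class $\mathfrak C(F)$. It does not say that PBB is nearly Bayes-optimal on every individual problem. Favorable gaps or strong correlations between actions may allow smaller regret.

Lemma 5.3 requires a correct prior, while Theorem 7.2 needs no prior but has a quadratic dependence on the coefficient. It would be useful to interpolate between the two under mis-specification. We have not evaluated PBB empirically, and its constants are not optimized.

## 9 Conclusion

Spending half of one's posterior-estimated regret on exploration gives Bayesian regret at most $(3\bar d+4)\sqrt{MT}$, with no knowledge of the base learners or the horizon. Up to a universal constant, this rule is optimal for every distribution of the best regret coefficient. This settles both the $\sqrt M$ conjecture and the lower bound question of Afshar et al. [2026].

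## References

- Y. Abbasi-Yadkori, A. Pacchiano and M. Phan. Regret balancing for bandit and RL model selection. arXiv:2006.05491, 2020.
- A. Afshar, Y. Zhang and A. Pacchiano. Bayesian online model selection. arXiv:2602.17958, 2026.
- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002a.
- P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. Journal of Computer and System Sciences, 2002b.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. NeurIPS, 2013.
- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
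- C. Dann, C. Gentile and A. Pacchiano. Data-driven online model selection with regret guarantees. AISTATS, 2024.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore and C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020a.
- A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020b.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.
- D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS, 2022.

## A Appendix

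### A.1 PROOFS

**Proof of Lemma 5.1.** As in Abbasi-Yadkori et al. [2020], we examine the last selection of learner $i$. Write $\varepsilon=G^j(b)+Z^j(z)$. By (3), $\mu_\nu^\star\le1$ and $b_t^j\ge b+z$,
$$\mu_\nu^\star-U_t(j)=\frac{\mathrm{Regret}_t^j+W_t^j+\mu_\nu^\star-1-b_t^j}{n_t^j+1}\le\frac{\mathrm{Regret}_t^j-b}{n_t^j+1}+\frac{W_t^j-z}{n_t^j+1}\le\varepsilon .$$
Since $i$ is selected in round $t$, we have $U_t(i)\ge U_t(j)\ge\mu_\nu^\star-\varepsilon$. That is,
$$u_t^i+1+b_t^i\ge(n_t^i+1)(\mu_\nu^\star-\varepsilon).$$
This is the last selection of $i$, so $n_{T+1}^i=n_t^i+1$. Rewards are nonnegative, so $u_{T+1}^i\ge u_t^i$. Hence
$$n_{T+1}^i\mu_\nu^\star-u_{T+1}^i\le1+b_t^i+n_{T+1}^i\varepsilon,$$
and (3) gives the claim. ∎

**Proof of Lemma 5.2.** We avoid logarithms by integrating the amount by which an index underestimates, as in analyses of MOSS [Audibert and Bubeck, 2009; Bubeck and Liu, 2013].

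Let $\mathcal F_t$ be generated by $\nu$ and everything revealed up to and including $(i_t,a_t)$. Given $\mathcal F_t$, the reward $r_t$ lies in $[0,1]$ and has mean $\mu_\nu(a_t)$. Thus $W_t^j$ is a martingale started at $0$, also conditionally on $\nu$.

Fix $y>0$. By Hoeffding's lemma with $\theta=8y$,
$$L_t=\exp\big(8y(W_t^j-yn_t^j)\big)$$
is a nonnegative supermartingale with $L_1=1$. If $Z^j(z)>y$, then $W_t^j-yn_t^j>z$ for some $t$, and so $L_t>e^{8yz}$. Ville's inequality gives
$$\mathbb P(Z^j(z)>y\mid\nu)\le e^{-8yz}.$$
Integrating over $y$ proves the first inequality. The second follows from a union bound and
$$\int_0^\infty\min\{1,Me^{-8yz}\}\,dy=\frac{1+\ln M}{8z}.$$

For the third, each reward has conditional variance at most $1/4$, so $\mathbb E(W_{T+1}^i)^2\le\frac14\mathbb En_{T+1}^i$. Since $W_{T+1}^i$ has mean zero,
$$\mathbb E(-W_{T+1}^i)_+=\tfrac12\mathbb E|W_{T+1}^i|\le\tfrac14\sqrt{\mathbb En_{T+1}^i}.$$
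Sum over $i$, and use the Cauchy–Schwarz inequality with $\sum_in_{T+1}^i=T$. ∎

**Proof of Lemma 5.3.** Let $\mathcal G_t$ be generated by $(i_s,a_s,r_s)_{s\le t}$ and $(\tilde\nu_s)_{s<t}$. All selections, actions and samples are functions of earlier observations and of random seeds independent of $\nu$. The conditional law of $\nu$ given $\mathcal G_t$ is therefore the ordinary posterior $\mathcal P_{t+1}$, whatever the base learners are. This is also the conditional law of $\tilde\nu_t$. As $a_t$ is $\mathcal G_t$-measurable,
$$\mathbb E[\tilde\Delta_t\mid\mathcal G_t]=\mathbb E[\Delta_t\mid\mathcal G_t].$$
Taking expectations and summing over $t$ proves the first claim.

The variable $B_t$ is also $\mathcal G_t$-measurable, so
$$\mathbb E\sum_{t=1}^T\Delta_t\mathbf 1\{B_t<x\}=\mathbb E\sum_{t=1}^T\tilde\Delta_t\mathbf 1\{B_t<x\}.$$
Let $\tau$ be the last $t\le T$ with $B_t<x$, which exists because $B_1=0$. Since $\tilde\Delta_t\in[0,1]$, the sum on the right equals $B_\tau+\tilde\Delta_\tau\le x+1$. ∎

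**Proof of Theorem 6.1.** Write $h(b)=\mathbb E\min\{1,X^2/b\}$ and $\Psi=\Psi(F)$.

*Part 1.* By (4) and stochastic domination, $\mathbb EG^I(b/4)\le h(b)$. Applying (5) with $b/4$ gives
$$\mathrm{BayesRegret}_T\le Mb+2Th(b)+4\sqrt{MT}.$$
Take the infimum over $b$.

*Part 2.* Suppose first that $\Psi\le\sqrt{MT}$. Take the $M$-armed prior from Section 2, and let learner $i$ always play arm $i$. The oracle that picks an optimal arm has $D^I=0$, so this problem lies in $\mathfrak C(F)$. Every algorithm has regret at least $\sqrt{MT}/20\ge(\Psi+\sqrt{MT})/40$.

Now suppose that $\Psi>\sqrt{MT}$. Then $\mathbb P(X>0)>0$. The function $h$ is continuous and nonincreasing, with $h(0+)=\mathbb P(X>0)$. Hence there is $b>0$ with
$$Mb=Th(b). \tag{10}$$
Fix this $b$ and abbreviate $h=h(b)>0$. Then $2Mb\ge\Psi>\sqrt{MT}\ge M$, so $b>1/2$.

*Environments.* The action set is $\{0\}\cup(\{2,\dots,M\}\times\mathbb N)$, and all rewards are deterministic. For $s\in[0,1]$, the *null* environment $\nu_s$ pays $1/2$ for action $0$ and $1/2-s/4$ for every other action. For $s\in(0,1]$, let
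$$m_s=\lfloor4b/s\rfloor,\qquad \mathcal C_s=\{2,\dots,M\}\times[m_s].$$
For $c\in\mathcal C_s$, the *planted* environment $\nu_{s,c}$ agrees with $\nu_s$, except that $c$ pays $1/2+s/4$. Since $4b/s\ge1$, we have $m_s\ge2b/s$. Together with $M-1\ge M/2$, this gives
$$|\mathcal C_s|\ge\frac{Mb}s=\frac{Th}s. \tag{11}$$

*Prior.* Let $Q$ be the law of $\min\{1,X^2/b\}$, so that $\int s\,Q(ds)=h$. Toss a fair coin.

- On heads, draw $s$ from the size-biased law $(s/h)\,Q(ds)$ and use $\nu_s$.
- On tails, draw $X\sim F$ and set $s=\min\{1,X^2/b\}$. Use $\nu_{s,c}$ with $c$ uniform on $\mathcal C_s$, or use $\nu_0$ if $s=0$.

*Base learners.* Learner $1$ always plays $0$. Learner $j\ge2$ tries $(j,1),(j,2),\dots$ in order until it sees a reward above $1/2$, and then repeats that action forever.

In a null environment the oracle picks learner $1$, and $D^1=0$. In $\nu_{s,(j,k)}$ it picks learner $j$, whose regret is $R^j(n)=\frac s2\min\{n,k-1\}$. Thus
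$$D^j\le\frac s2\sqrt{m_s}\le\sqrt{sb}\le X .$$
So the problem belongs to $\mathfrak C(F)$.

*Regret.* Consider any bandit algorithm. By conditioning on its random seed, we may assume it is deterministic. For $s>0$, let $N_s$ be the number of rounds in which it plays an action other than $0$ in $\nu_s$. Its regret in $\nu_s$ is $sN_s/4$.

At most $N_s$ elements of $\mathcal C_s$ are played in that run. For every other $c\in\mathcal C_s$, the run in $\nu_{s,c}$ is identical to the run in $\nu_s$, and so has regret at least $sT/4$. By (11), the regret in $\nu_{s,c}$, averaged over $c$, is at least
$$\frac{sT}4\Big(1-\frac{N_s}{|\mathcal C_s|}\Big)\ge\frac{sT}4-\frac{s^2N_s}{4h}.$$
When we average over the prior, the terms containing $N_s$ cancel:
$$\mathrm{BayesRegret}_T\ge\frac12\int_{(0,1]}\Big(\frac sh\cdot\frac{sN_s}4+\frac{sT}4-\frac{s^2N_s}{4h}\Big)Q(ds)=\frac{Th}8 .$$
By (10), $Th/8=Mb/8\ge\Psi/16\ge(\Psi+\sqrt{MT})/32$. ∎

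**Proof of Corollary 6.2.** Suppose that $X=x$ with probability $p$ and $X=0$ otherwise. Exchanging the infimum and the minimum gives
$$\Psi(F)=\inf_{b>0}\min\Big\{Mb+pT,\ Mb+\frac{pTx^2}b\Big\}=\min\big\{pT,\ 2x\sqrt{pMT}\big\}. \tag{12}$$

For part 1, the upper bound is (6) together with the trivial bound $T$. For the lower bound, apply Theorem 6.1 with $x=d$ and $p=1$. In the resulting problem $D^I\le d$ in every environment, so both $\bar d$ and $d^\star$ are at most $d$.

For part 2, take $x=(T/M)^{1/3}$ and $p=1/x$. Then $\mathbb EX=1$ and (12) equals $M^{1/3}T^{2/3}$, which gives the lower bound.

Conversely, let $F$ be the law of $D^I$, with mean at most $1$. Using $\min\{1,X^2/b\}\le X/\sqrt b$ at $b=(T/M)^{2/3}$, we get $\Psi(F)\le2M^{1/3}T^{2/3}$. Since $\sqrt{MT}\le M^{1/3}T^{2/3}$, Theorem 6.1 gives the upper bound. ∎

**Proof of Proposition 7.1.** Let $\gamma=d/\sqrt T$. The prior is a point mass on an environment with three actions, which deterministically pay $1$, $1-\gamma$ and $0$. Learner $1$ always plays the second action, and all other learners play the third. Then $D^1=d$ and $D^i=\sqrt T$ for $i\ge2$, so $d^\star=\bar d=d$.

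Every posterior sample is the true environment. After its first $M$ rounds, B-MS therefore selects a learner with the least true regret. Let $N$ be the number of times it selects learner $1$.

If $N\le T/2$, the other learners incur regret at least $T/2$. Otherwise $N\ge2$, so the last selection of learner $1$ comes after the first $M$ rounds. At that moment every learner has regret at least $\gamma(N-1)\ge\gamma T/4$. The total regret is then at least $M\gamma T/4=dM\sqrt T/4$. ∎

**Proof of Theorem 7.2.** Fix $j$, and set $y_t=\beta_j\sqrt t/2$ and $\varepsilon_t=G^j(y_t)+Z^j(y_t)$. The sequence $\varepsilon_t$ is nonincreasing. If learner $i$ is last selected in round $\tau$, Lemma 5.1 gives
$$\mathrm{Regret}_{T+1}^i+W_{T+1}^i\le1+\beta_i\sqrt T+n_{T+1}^i\varepsilon_\tau\le1+\beta_i\sqrt T+\sum_{t\in\mathcal I_{T+1}^i}\varepsilon_t .$$
The outer inequality is trivial for a learner that is never selected. Summing over $i$, we find that on every sample path and for every $j$,
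$$\sum_{t=1}^T\Delta_t+\sum_{i=1}^MW_{T+1}^i\le M+\sqrt T\sum_{i=1}^M\beta_i+\sum_{t=1}^T\varepsilon_t . \tag{13}$$

By (4) and Lemma 5.2, the noise terms on the left have conditional mean zero, and
$$\mathbb E[\varepsilon_t\mid\nu]\le\frac{d^j(\nu)^2+1/2}{2\beta_j\sqrt t}.$$
Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, this proves (8).

If all $\beta_i$ equal $1/\sqrt M$, then $y_t$ does not depend on $j$. Apply (13) with $j\in\arg\min_iD^i$ and use the bound on $\max_iZ^i$ from Lemma 5.2:
$$\mathbb E[\varepsilon_t\mid\nu]\le\frac{\sqrt M}{2\sqrt t}\Big(\mathbb E\big[\min_i(D^i)^2\,\big|\,\nu\big]+\frac{1+\ln M}2\Big).$$
Summing over $t$ proves (9). ∎

### A.2 REMARKS ABOUT ASSUMPTIONS

1. **(The Clock in the Regret Coefficient)** Definition 3.1 compares a learner's regret with the square root of its own number of plays. This is the convention of Dann et al. [2024], and it is the form that Afshar et al. [2026] use in the proof of their Lemma 5.3. Their definition can also be read on the global clock, as $\mathrm{Regret}_t^I\le d^\star\sqrt t$ for all $t\le T$ with probability $1-\delta$. The coefficient then depends on the meta learner, and a learner that is never selected has coefficient zero. If this condition holds along the run of PBB, then (5) with $b=d^\star\sqrt T$ gives $4d^\star M\sqrt T+4\sqrt{MT}+2\delta T$, which is their bound without logarithms.

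2. **(Data Sharing)** The proofs of Lemmas 5.1–5.3 and of (5) never use that a base learner sees only its own data. Theorem 5.4 therefore remains valid when observations are shared, provided $D^i$ is defined along the actual run as $\max_{t\le T}\mathrm{Regret}_t^i/\sqrt{\max\{n_t^i,1\}}$.
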